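\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_I}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\begin{document}

\title[Many APEs with unobserved clusters]{Many average partial effects with unobserved bounded clusters:\\ a sharp threshold for simultaneous inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

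\begin{abstract}
We show that simultaneous inference on many average partial effects does not require knowing which observations are dependent. The setting is a sparse logit with $n$ identically distributed observations and polynomially many covariates. The observations have an unobserved dependency graph of degree below a known constant $d$, as with clusters of size at most $d$. The scores of the $m\to\infty$ target effects are jointly sub-Gaussian with a well-conditioned covariance. The dependence may differ across effects, and the clusters need not be recoverable. All but $O(\log n)$ of the cluster-robust variances can then be estimated to any fixed accuracy, and this order is optimal. We construct simultaneous intervals that are asymptotically valid over the whole class. If $m$ outgrows every power of $\log n$, their coverage is asymptotically exact, and all but a vanishing fraction have the width available with observed clusters. If $m=(\log n)^\theta$, the smallest factor by which a valid procedure must widen its intervals on independent data is $\sqrt d$ for $\theta\le1$, $\sqrt{d/\theta}$ for $1\le\theta\le d$, and $1$ for $\theta\ge d$. The intervals come from a linear program of quasi-polynomial size.
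\end{abstract}

\maketitle

\section{Introduction}

Cluster-robust inference starts from a list of clusters. Often part of that list is missing: documents share an anonymous author, or firms share an unrecorded supplier. If all that is known is that clusters have at most $d$ members, one can multiply the usual standard errors by $\sqrt d$. This is safe, but on independent data it is as costly as dividing the sample size by $d$.

The problem looks worse when there are many parameters. \cite{Chiang} develops simultaneous inference for many average partial effects (APEs) in a sparse logit with observed clusters. His simulations show that the damage from ignoring the clusters is larger for many effects than for one.

This paper shows that a large number of effects also removes the need to observe the clusters. Dependence that distorts many standard errors makes the score vectors of dependent observations unusually aligned, and it can be corrected. Dependence that leaves no such trace can distort only about $\log n$ standard errors. We cannot tell which ones, but a simultaneous critical value for enough effects already covers that many distorted statistics.

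We prove this for a sparse logit with identically distributed observations, a known constant bound $d$, and jointly sub-Gaussian scores with a well-conditioned covariance. The number of effects needed is $(\log n)^{d+o(1)}$. Above it, robustness to every unknown dependency graph of degree below $d$ costs nothing to first order on independent data. Below it, a price is unavoidable, and we find that price exactly.

\section{Motivation: Text Regression with Anonymous Authors}\label{sec:motivation}

\cite{Wu} regresses the gender of the person discussed in a forum post on the post's word counts. \cite{Chiang} revisits these data, using 46,502 posts and 9,540 words, and clusters by thread. The forum is anonymous. Posts by one person plausibly share both vocabulary and subject, and they can appear in different threads. Clustering by thread misses this dependence, and clustering by author is infeasible.

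Suppose that a thread has at most $d_1$ sampled posts, that an author has at most $d_2$, and that sets of posts with no thread or author in common are independent. The posts then have an unobserved dependency graph of degree at most $d_1+d_2-2$. Authors may be consistent in their use of some words and not others, so there is no common variance inflation factor. Many authors will also be impossible to identify from their text. Our theory allows for both features.

The example only motivates the model. Our results are asymptotic, our tail condition excludes very rare words, and we make no empirical claim about these data.

\section{Background and Literature Review}

\subsection{Contributions}
There are three results, all under the assumptions of Section \ref{sec:main}. Theorem \ref{thm:se} estimates the cluster-robust variances without labels, with error of order $\sqrt{(\log n)/k}$ outside a set of $k$ effects, for polylogarithmic $k\ge\log n$. Theorem \ref{thm:main} gives intervals that cover all the effects simultaneously, including the exceptional ones. Theorem \ref{thm:lower} shows that the order $\log n$ of the number of exceptions and the exponent $d$ in the threshold cannot be improved. Its proof uses correctly specified logits with ordinary clusters.

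\subsection{Relations to the Literature}
\cite{Chiang} uses cluster labels in the penalty loadings, the variance estimator and the bootstrap. We keep his target parameters and his orthogonalization. Like him, we bound the cluster size and take sparsity below $\sqrt n$. We need lighter tails and a common marginal distribution, and we allow general dependency graphs.

Methods for unknown dependence fall into two groups. The first gives up precision. \cite{ACZ} maximize a variance estimate over graphs that obey degree constraints, which yields conservative intervals. The resampled statistics of \cite{Song} and \cite{Leung} need no graph, but they converge more slowly than $n^{-1/2}$.

The second group learns the dependence from additional structure. \cite{CHKV} use an observed dissimilarity between units. \cite{Cai} and \cite{BCL} threshold covariances estimated from long panels. Genomic control \citep{DR} estimates one inflation factor from many test statistics. Closest in spirit is \cite{DIKR}, who find correlated pairs of units by thresholding correlations across many auxiliary outcomes. The idea that many variables reveal dependence between units comes from this literature. There, the variables share a pattern of dependence. Here they need not, and dependent pairs need not be distinguishable from independent ones. To our knowledge, neither asymptotically exact simultaneous inference nor a threshold on the number of effects was available in this generality.

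Our comparison of two candidate graphs through their overlap adapts the resilience argument of \cite{SCV} for robust mean estimation. The scale $\log n$ is familiar from database alignment, where it is the information needed to match two records \citep{DCK}.

\subsection{Notations}
Write $\ell=\log n$ and $[n]=\{1,\dots,n\}$. The logistic function is $\Lambda$, with derivatives $\Lambda'$ and $\Lambda''$. The standard normal distribution function is $\Phi$, and $e_j$ is the $j$-th coordinate vector. The Euclidean and sub-Gaussian norms are $\|\cdot\|$ and $\|\cdot\|_{\psi_2}$. The norm $\|x\|_{[k]}$ is the sum of the $k$ largest absolute entries of $x$.

Positive constants $c,C$ do not depend on $n$ or on the law of the data. We write $x\lesssim y$ for $x\le Cy$, and $x\lessapprox y$ for $x\le \ell^Cy$. ``With high probability'' means with probability tending to one uniformly over the laws considered. Inequalities are asserted for large $n$.

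A graph on the indices of a family of random variables is a \emph{dependency graph} if any two disjoint subfamilies with no edge between them are independent.

\subsection{Outline}
Section \ref{sec:overview} describes the procedures and Section \ref{sec:main} states the main results. Section \ref{sec:nuisance} treats the lasso steps, and Section \ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{An Overview}\label{sec:overview}

We observe $W_i=(Y_i,X_i)\in[0,1]\times\R^p$ for $i\in[n]$, with $\E[Y_i\mid X_i]=\Lambda(X_i^\top\beta)$. The targets are
\[
\alpha_j=\E[\beta_j\Lambda'(X_i^\top\beta)],\qquad j\in A,
\]
where $A\subset[p]$ is a given set of size $m$. Put $\Sigma=\E[\Lambda'(X_i^\top\beta)X_iX_i^\top]$. The orthogonalizing coefficients and the scores are
\begin{align*}
\mu^j&=\Sigma^{-1}\E[\Lambda'(X_i^\top\beta)e_j+\beta_j\Lambda''(X_i^\top\beta)X_i],\\
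\psi_{ij}&=\beta_j\Lambda'(X_i^\top\beta)-\alpha_j+X_i^\top\mu^j\{Y_i-\Lambda(X_i^\top\beta)\}.
\end{align*}
With $\psi_i=(\psi_{ij})_{j\in A}$, define
\[
V=\Var\Big(n^{-1/2}\sum_{i=1}^n\psi_i\Big),\qquad \sigma_j^2=V_{jj},\qquad \omega_j^2=\E\psi_{ij}^2 .
\]
Thus $\sigma_j^2$ is the cluster-robust variance, and $\omega_j^2$ is the variance that ignores dependence. If every observation has at most $d-1$ neighbors, Cauchy--Schwarz gives $\sigma_j^2\le d\omega_j^2$.

Fix a level $a\in(0,1)$, and let $z$ solve $(2\Phi(z)-1)^m=1-a$. Our benchmark is the \emph{oracle half-width}
\[
r_j^*=\sigma_jz/\sqrt n .
\]

\subsection{Estimation and Inference Procedures}
The point estimator uses no labels. For a set $I\subset[n]$ of size $N$, let $\En$ denote the average over $I$, and put
\[
\bar\alpha_j(b)=b_j\En[\Lambda'(X^\top b)],\qquad \bar\Sigma(b)=\En[\Lambda'(X^\top b)XX^\top],\qquad \lambda=\ell/\sqrt N .
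\]

\begin{algorithm}[Estimates and scores on a set $I$]\label{alg:est}\leavevmode
\begin{enumerate}
\item Let $\hat\beta$ minimize $\En[\log(1+e^{X^\top b})-YX^\top b]+\lambda\|b\|_1$.
\item For $j\in A$, let $\hat\mu^j$ minimize $\frac12\mu^\top\bar\Sigma(\hat\beta)\mu-\mu^\top\nabla\bar\alpha_j(\hat\beta)+\lambda\|\mu\|_1$. Use zero if no minimizer exists.
\item For $i\in I$, form $\hat\beta_j\Lambda'(X_i^\top\hat\beta)+X_i^\top\hat\mu^j\{Y_i-\Lambda(X_i^\top\hat\beta)\}$. Let $\hat\alpha_j$ be the average of these numbers, and let $\hat\psi_{ij}$ be their deviations from $\hat\alpha_j$.
\end{enumerate}
\end{algorithm}

A cluster-robust variance adds to $\omega_j^2$ the products of scores over linked pairs. We choose the links so that no sparse set of omitted pairs could greatly change $k$ of the variances at once.

\begin{algorithm}[Variances without labels, for a given $k\le m$]\label{alg:se}\leavevmode
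\begin{enumerate}
\item Put $f=\ell^{-3}$ and $\nu=nf^2$. Include each $i$ in a subsample $S$ with probability $f$, independently of everything else. Run Algorithm \ref{alg:est} on $S$.
\item Set $\hat\omega_j^2=(nf)^{-1}\sum_{i\in S}\hat\psi_{ij}^2$. For each pair $e=\{i,l\}$ of distinct elements of $S$, set $\hat\pi_e=(\hat\psi_{ij}\hat\psi_{lj})_{j\in A}$.
\item Let $\HH$ consist of the weights $h_e\in[0,1]$ on these pairs such that
\[
\sum_{e\ni i}h_e\le d-1\ \text{ for all } i\in S,\qquad \sum_eh_e\le \lceil d\nu\rceil .
\]
Using only the subsample, choose $\hat h\in\HH$ to minimize
\begin{equation}\label{eq:D}
D(h)=\max_{g\in\HH}\Big\|\sum_e g_e(1-h_e)\hat\pi_e\Big\|_{[k]} .
\end{equation}
\item Let $\hat\sigma_j^2$ be the point of $[0,d\hat\omega_j^2]$ closest to $\hat\omega_j^2+2\nu^{-1}\sum_e\hat h_e\hat\pi_{ej}$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Simultaneous confidence intervals without labels]\label{alg:ci}\leavevmode
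\begin{enumerate}
\item Compute $\hat\alpha_j$ by Algorithm \ref{alg:est} on the full sample.
\item Put $k=\lceil \ell(\log m)^4\rceil$. If $k<m$, run Algorithm \ref{alg:se}. Otherwise run its first two steps and set $\hat\sigma_j^2=d\hat\omega_j^2$.
\item Report the intervals $\hat\alpha_j\pm r_j$, where
\begin{equation}\label{eq:r}
r_j=\frac1{\sqrt n}\max\Big\{\hat\sigma_jz,\ \sqrt d\,\hat\omega_j\min\big(z,\sqrt{2\log k}\big)\Big\}.
\end{equation}
\end{enumerate}
\end{algorithm}

\begin{remark}
The second term in \eqref{eq:r} is a worst-case correction for $k$ effects. It protects the effects whose variances are badly estimated. The small subsample makes the identity of those effects nearly independent of the errors $\hat\alpha_j-\alpha_j$. A joint hypothesis on the APEs is tested by checking whether the hypothesized values lie in the intervals.
\end{remark}

\begin{remark}[Computation]\label{rem:comp}
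The norm in \eqref{eq:D} is a maximum over $\binom mk2^k$ signed sums. For each of them the maximum over $g$ is a linear program. Dualizing these programs turns Step (3) into one linear program of size $\binom mk2^kn^{O(1)}$. For Algorithm \ref{alg:ci} and polynomially many effects, this is $\exp(O(\ell^6))$.
\end{remark}

\section{Main Theoretical Results}\label{sec:main}

Fix an integer $d\ge2$ and constants $C_1,\eta>0$. The quantities $p$, $s\ge1$ and $A$ depend on $n$, and $m\to\infty$.

\begin{assumption}[Sampling]\label{a:sampling}
The $W_i$ have a common marginal law, under which $\E[Y_i\mid X_i]=\Lambda(X_i^\top\beta)$. They have a dependency graph of maximal degree at most $d-1$. The bound $d$ is known and the graph is not.
\end{assumption}

\begin{assumption}[Sparsity]\label{a:sparsity}
We have $p\le n^{C_1}$, $s\le n^{1/2-\eta}$ and $\|\beta\|\le C_1$. For $\beta$ and for each $\mu^j$, $j\in A$, the absolute entries other than the $s$ largest sum to at most $s\ell/\sqrt n$.
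\end{assumption}

\begin{assumption}[Covariates]\label{a:cov}\leavevmode
\begin{enumerate}
\item Every coordinate of $X_i$ has sub-Gaussian norm at most $C_1$.
\item $\|\sum_{j\in A}u_jX_i^\top\mu^j\|_{\psi_2}\le C_1\|u\|$ for all $u\in\R^A$.
\item The eigenvalues of $\E X_iX_i^\top$ are at most $C_1$. Those of $\Sigma$ and $V$ are at least $1/C_1$.
\end{enumerate}
\end{assumption}

Let $\PP_n$ be the set of laws of $(W_1,\dots,W_n)$ that satisfy the three assumptions.

\begin{remark}
Given the other conditions, Assumption \ref{a:cov}(2) holds with some constant whenever $X_i$ is a sub-Gaussian vector. The residual is bounded by one, $\|\beta\|\le C_1$ and $\E\psi_i=0$. Hence, for a constant $B$,
\begin{equation}\label{eq:subg}
\E\exp(u^\top\psi_i)\le\exp(B^2\|u\|^2/2)\qquad\text{for all }u\in\R^A .
\end{equation}
In particular, the eigenvalues of $V$ are at most $dB^2$. A condition of this kind is needed, since $m$ copies of one effect are no more informative than that effect alone.
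\end{remark}

\begin{theorem}[Variances]\label{thm:se}
There is a constant $C$, depending only on $d$ and $C_1$, such that the following hold with high probability over $\PP_n$.
\begin{enumerate}
\item If $\ell\le k\le \min(m,\ell^6)$, Algorithm \ref{alg:se} satisfies
\[
\big\|(\hat\sigma_j^2-\sigma_j^2)_{j\in A}\big\|_{[k]}\le C\sqrt{k\ell}.
\]
In particular, fewer than $k$ of the errors $|\hat\sigma_j^2-\sigma_j^2|$ exceed $C\sqrt{\ell/k}$.
\item Fix $\epsilon\in(0,1)$ and suppose that $m\ge k=\lceil\ell/\epsilon^2\rceil$. Split $A$ into blocks of between $k$ and $2k$ effects. Run Steps (3) and (4) of Algorithm \ref{alg:se} on each block, with $\|\cdot\|_1$ in \eqref{eq:D}. These linear programs have size $n^{O(1/\epsilon^2)}$, and $m^{-1}\sum_{j\in A}|\hat\sigma_j^2-\sigma_j^2|\le C\epsilon$.
\end{enumerate}
\end{theorem}

Appendix \ref{pf:se} has the proof. The theorem does not say that $\hat h$ is close to the true graph, which may be impossible to estimate.

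For $\theta>0$, define
\[
\rho(\theta)=\begin{cases}\sqrt d,&\theta\le1,\\ \sqrt{d/\theta},&1\le\theta\le d,\\ 1,&\theta\ge d.\end{cases}
\]

\begin{theorem}[Main result]\label{thm:main}
The intervals of Algorithm \ref{alg:ci} have the following properties.
\begin{enumerate}
\item They are simultaneously valid:
\[
\liminf_{n\to\infty}\ \inf_{\Pr\in\PP_n}\Pr\big(|\hat\alpha_j-\alpha_j|\le r_j\text{ for all }j\in A\big)\ge1-a .
\]
\item Fix $c_0\in(0,d]$ and $\epsilon>0$, and suppose that $m\ge\ell^{\,d/c_0+\epsilon}$. Consider the laws in $\PP_n$ with $\sigma_j^2\ge c_0\omega_j^2$ for all $j\in A$. Uniformly over them, the simultaneous coverage tends to $1-a$, and with high probability
\[
|r_j/r_j^*-1|\lesssim(\log m)^{-2}\quad\text{for all but $k=o(m)$ of the effects.}
\]
Both conclusions hold uniformly over all of $\PP_n$ if $\log m/\log\log n\to\infty$.
\item Suppose that $m=\ell^{\,\theta+o(1)}$ with $\theta>0$. Over the laws in $\PP_n$ with independent observations, with high probability, $r_j/r_j^*=\rho(\theta)+o(1)$ for all but $o(m)$ of the effects.
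\end{enumerate}
\end{theorem}

Appendix \ref{pf:main} has the proof. The proofs also justify the benchmark. The intervals $\hat\alpha_j\pm r_j^*$ have simultaneous coverage tending to $1-a$, and a researcher who knows the graph can estimate every $\sigma_j$ with error $O(n^{-c})$.

The last theorem shows that the factor $\rho(\theta)$ and the $\log n$ exceptions are unavoidable. It applies to all procedures that do not observe the graph, including randomized ones, with no limit on computation.

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that $C_1$ exceeds a suitable absolute constant and that $\min(s,p)\ge n^{c_2}$ for some fixed $c_2>0$.
\begin{enumerate}
\item Let $m=\ell^{\,\theta+o(1)}$ with $\theta>0$, and fix $\epsilon\in(0,1)$. Take any intervals whose simultaneous coverage is at least $1-a-o(1)$ uniformly over $\PP_n$. Then there is a sequence of laws in $\PP_n$ with independent observations under which the expected fraction of intervals with half-width at most $(1-\epsilon)\rho(\theta)r_j^*$ is at most $a+o(1)$.
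\item Let $m\ge\ell$. There is $c>0$ such that any estimators $\widetilde\sigma_j^2$ satisfy
\[
\liminf_{n\to\infty}\ \sup_{\Pr\in\PP_n}\Pr\Big(|\widetilde\sigma_j^2-\sigma_j^2|\ge\frac{d-1}9\text{ for at least $c\ell$ effects}\Big)\ge\frac12 .
\]
\end{enumerate}
\end{theorem}

Appendix \ref{pf:lower} has the proof. The term $a$ in part (1) is necessary, because a valid procedure may report arbitrarily short intervals with probability $a$.

\section{Nuisance Parameters}\label{sec:nuisance}

The logit structure enters the proofs of Theorems \ref{thm:se} and \ref{thm:main} only through \eqref{eq:subg} and the next result. Step (2) of Algorithm \ref{alg:est} has the form of the lasso of \cite{CNS}. Its analysis is standard, but we include it because the penalties and the argument must not use the graph.

\begin{theorem}\label{thm:nuis}
Run Algorithm \ref{alg:est} on a nonrandom set $I$ of size $N\ge n/(2\ell^3)$. With high probability over $\PP_n$, uniformly in $I$,
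\[
\max_{j\in A}|\hat\alpha_j-\alpha_j-\En\psi_{ij}|\lessapprox \frac sN,
\qquad
\max_{j\in A}\En(\hat\psi_{ij}-\psi_{ij})^2\lessapprox\frac sN .
\]
\end{theorem}

Appendix \ref{pf:nuis} has the proof.

\section{Conclusion}\label{sec:conclusion}

Under bounded-degree dependence and jointly sub-Gaussian, well-conditioned scores, cluster labels are asymptotically unnecessary for simultaneous inference on many APEs. On independent data, the first-order cost of not having them vanishes exactly when there are at least $(\log n)^{d-o(1)}$ effects.

Our simultaneous procedure takes quasi-polynomial time. The polynomial-time version controls only the average error of the variances. Whether a polynomial-time procedure can attain Theorem \ref{thm:main} is open, as are the cases of large clusters and rare words.

\appendix

\section{Proofs for Results in Section \ref{sec:main}}

\subsection{Proof for Theorem \ref{thm:se}}\label{pf:se}
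For $e=\{i,l\}$ let $\pi_e=(\psi_{ij}\psi_{lj})_{j\in A}$. For $e\subset S$, let $h_e^0$ indicate that $e$ is an edge of the true dependency graph.

\medskip\noindent\textbf{Step 1: The true graph.}
Consider the variables $1\{i\in S\}$ and $1\{i\in S\}\psi_{ij}^2$, indexed by observations, and $1\{e\subset S\}$ and $1\{e\subset S\}\pi_{ej}$, indexed by true edges. For fixed $j$, each of these four families has $O(n)$ members, bounded sub-exponential norms and a dependency graph of bounded degree. By Lemma \ref{lem:bern} and a union bound, with high probability all their sums are within $C\sqrt{n\ell}$ of their means.

There are at most $(d-1)n/2$ true edges, and $\sigma_j^2-\omega_j^2$ is $2/n$ times the sum of $\E\pi_{ej}$ over them. Therefore $nf/2\le|S|\le2nf$, $h^0\in\HH$, and for all $j\in A$,
\begin{equation}\label{eq:oracle}
\Big|\frac1{nf}\sum_{i\in S}\psi_{ij}^2-\omega_j^2\Big|+\Big|\frac2\nu\sum_eh^0_e\pi_{ej}-(\sigma_j^2-\omega_j^2)\Big|\lessapprox n^{-1/2}.
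\end{equation}

\medskip\noindent\textbf{Step 2: Estimated scores.}
Theorem \ref{thm:nuis}, applied conditionally on $S$, gives $\sum_{i\in S}(\hat\psi_{ij}-\psi_{ij})^2\lessapprox s$ for all $j$. By \eqref{eq:oracle}, $\sum_{i\in S}\psi_{ij}^2\lesssim n$. A weight vector $g\in\HH$ defines a symmetric nonnegative matrix with row sums below $d$, hence with operator norm below $d$. Expanding the products and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq:plug}
\max_{j\in A}\max_{g\in\HH}\frac1\nu\sum_eg_e|\hat\pi_{ej}-\pi_{ej}|\lessapprox\frac{\sqrt{ns}}{\nu}\lessapprox n^{-1/4},
\qquad
\max_{j\in A}|\hat\omega_j^2-\omega_j^2|\lessapprox n^{-1/4}.
\end{equation}

\medskip\noindent\textbf{Step 3: Pairs that are not edges.}
Let $w\in\{0,\pm1\}^A$ have support $J$ with $|J|\le2k$. Let $e=\{i,l\}$ be a pair that is not a true edge, so that $\psi_i$ and $\psi_l$ are independent. Let $\zeta$ be an independent standard normal vector in $\R^J$. Applying \eqref{eq:subg} first to $\psi_i$ and then to $\psi_l$ gives, for $t^2B^4\le1/2$,
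\[
\E e^{tw^\top\pi_e}\le\E e^{t^2B^2\|\psi_{l,J}\|^2/2}=\E e^{tB\zeta^\top\psi_{l,J}}\le\E e^{t^2B^4\|\zeta\|^2/2}\le e^{2kB^4t^2}.
\]

Put $q=\lceil d\nu\rceil$. Call $\mathcal M$ a \emph{false matching} if it consists of at most $q$ disjoint pairs in $[n]$, none of which is a true edge. Join two pairs of $\mathcal M$ when a true edge runs between them. This is a dependency graph for $(\pi_e)_{e\in\mathcal M}$, of degree at most $2(d-1)$.

There are at most $n^{2q}(2m+1)^{2k}\le e^{Cq\ell}$ choices of $(\mathcal M,w)$. Apply Lemma \ref{lem:bern} with $x=(C+1)q\ell$. With high probability, simultaneously for all these choices,
\begin{equation}\label{eq:match}
\sum_{e\in\mathcal M}w^\top\pi_e\lesssim q\sqrt{k\ell}+q\ell\lesssim\nu\sqrt{k\ell},
\end{equation}
where the last step uses $k\ge\ell$.

We next pass from matchings to $\HH$. Put $x_e=(1-h_e^0)w^\top\pi_e$ for $e\subset S$. Go through the pairs with $x_e>0$ in decreasing order of $x_e$. Keep a pair if it is disjoint from those already kept, and stop if $q$ pairs have been kept. The result is a false matching $\mathcal M$.

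A pair with $x_e>0$ is of one of two kinds. Either it meets a kept pair $e'$ with $x_{e'}\ge x_e$, or $|\mathcal M|=q$ and $x_e\le\min_{e'\in\mathcal M}x_{e'}$. Any $g\in\HH$ puts weight at most $2(d-1)$ on the pairs that meet a given $e'$, and weight at most $q$ in total. Hence
\[
\sum_eg_ex_e\le\{2(d-1)+1\}\sum_{e\in\mathcal M}x_e .
\]
Now maximize over $g$ and $w$, and use \eqref{eq:match} and \eqref{eq:plug}. Since $k\le\ell^6$, this gives
\begin{equation}\label{eq:Dtrue}
D(h^0)\lesssim\nu\sqrt{k\ell}.
\end{equation}

\medskip\noindent\textbf{Step 4: Comparing the two graphs.}
For every pair,
\[
\hat h_e-h_e^0=\hat h_e(1-h_e^0)-h_e^0(1-\hat h_e).
\]
Both $\hat h$ and $h^0$ lie in $\HH$, so each can serve as $g$ in \eqref{eq:D}. Since $\hat h$ minimizes $D$,
\[
\Big\|\sum_e(\hat h_e-h_e^0)\hat\pi_e\Big\|_{[k]}\le D(h^0)+D(\hat h)\le2D(h^0)\lesssim\nu\sqrt{k\ell}.
\]
By \eqref{eq:oracle} and \eqref{eq:plug}, the estimator that uses $h^0$ in place of $\hat h$ has error $\lessapprox n^{-1/4}$ in every coordinate. Truncation to $[0,d\hat\omega_j^2]$ increases an error by at most $d|\hat\omega_j^2-\omega_j^2|$, because $\sigma_j^2\in[0,d\omega_j^2]$. This proves part (1).

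The event \eqref{eq:match} covers all supports of size at most $2k$. In part (2), the same argument therefore bounds the sum of the errors in every block by $C\sqrt{k\ell}$. There are at most $m/k$ blocks, so the average error is at most $C\sqrt{\ell/k}\le C\epsilon$. Each block involves at most $2^{2k}=n^{O(1/\epsilon^2)}$ sign vectors, and the size of its program follows as in Remark \ref{rem:comp}. \qed

\subsection{Proof for Theorem \ref{thm:main}}\label{pf:main}
It suffices to argue along an arbitrary sequence of laws in the relevant class. Put $t_j=\sqrt n|\hat\alpha_j-\alpha_j|/\sigma_j$. Let $\mathcal S$ be the $\sigma$-field generated by $S$ and $(W_i)_{i\in S}$. The half-widths $r_j$ are $\mathcal S$-measurable.

\medskip\noindent\textbf{Step 1: Maxima over sets chosen on the subsample.}
Let $F$ be the set of observations that are neither in $S$ nor adjacent to $S$. With high probability $n-|F|\le2dnf$. Theorem \ref{thm:nuis}, together with Lemma \ref{lem:bern} applied conditionally on $S$ to the sum over $i\notin F$, gives with high probability
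\[
\max_{j\in A}\Big|\sqrt n(\hat\alpha_j-\alpha_j)-n^{-1/2}\sum_{i\in F}\psi_{ij}\Big|\lesssim n^{-\eta/2}+\sqrt{f\ell}\lesssim\ell^{-1}.
\]
Given $S$, the observations in $F$ are independent of those in $S$, so Lemma \ref{lem:max} applies conditionally on $\mathcal S$. The maxima in that lemma are $O_\Pr(\sqrt\ell)$, so an error of order $\ell^{-1}$ changes their squares by $o_\Pr(1)$. Thus, for every $\mathcal S$-measurable $J\subset A$ whose size is nonrandom and tends to infinity,
\begin{equation}\label{eq:gumbel}
\Pr\Big(\max_{j\in J}t_j^2-2\log|J|+\log\log|J|\le x\Big)\to\Gamma(x):=\exp(-\pi^{-1/2}e^{-x/2}).
\end{equation}
Independent standard normals obey the same limit. Hence $z^2-2\log m+\log\log m\to\Gamma^{-1}(1-a)$. It follows that, if $|J|/m\to1$ and $\delta_n=o(1/\log m)$,
\begin{equation}\label{eq:level}
\Pr\Big(\max_{j\in J}t_j\le(1+\delta_n)z\Big)\to1-a .
\end{equation}

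\medskip\noindent\textbf{Step 2: Validity.}
By \eqref{eq:plug}, with high probability $\sqrt d\,\hat\omega_j\ge(1-n^{-1/5})\sigma_j$ for all $j$. If $m\le k$, part (1) follows from \eqref{eq:level}.

If $m>k$, let $J_0$ consist of the $k$ effects with the largest errors $|\hat\sigma_j^2-\sigma_j^2|$, with ties broken by index. This set is $\mathcal S$-measurable. By Theorem \ref{thm:se}, with high probability,
\begin{equation}\label{eq:good}
\max_{j\notin J_0}|\hat\sigma_j/\sigma_j-1|\le\delta_n:=C(\log m)^{-2}.
\end{equation}
On these events, \eqref{eq:r} shows that an interval can miss its target only if
\[
\max_{j\in A}t_j>(1-\delta_n)z\qquad\text{or}\qquad\max_{j\in J_0}t_j>(1-n^{-1/5})\sqrt{2\log k}.
\]
The first event has probability tending to $a$ by \eqref{eq:level}. The second has probability tending to zero by \eqref{eq:gumbel}, because $\log\log k\to\infty$. This proves part (1).

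\medskip\noindent\textbf{Step 3: Widths and exact coverage.}
We have $\log k=\log\ell+o(\log m)$ and $z^2\sim2\log m$. Under the conditions of part (2), $k=o(m)$, and with high probability
\[
\max_{j\in A}\frac{2d\hat\omega_j^2\log k}{\sigma_j^2z^2}\le\frac{d/c_0}{d/c_0+\epsilon}+o(1)<1 .
\]
So $r_j=\hat\sigma_jz/\sqrt n$ for $j\notin J_0$, and \eqref{eq:good} gives the claim about widths. Simultaneous coverage then requires $\max_{j\notin J_0}t_j\le(1+\delta_n)z$. By \eqref{eq:level} its probability is at most $1-a+o(1)$, and part (1) gives the reverse bound.

Every law in $\PP_n$ has $\sigma_j^2\ge1/C_1$ and $\omega_j^2\le B^2$. One value of $c_0$ therefore serves the whole class, which gives the last sentence of part (2).

In part (3), $\sigma_j=\omega_j$. The second term in \eqref{eq:r}, divided by $r_j^*$, tends to $\sqrt{d\min(1,1/\theta)}$ uniformly in $j$. The first term, divided by $r_j^*$, is at most $\sqrt d+o(1)$, which settles the case $\theta\le1$. If $\theta>1$, then $k=o(m)$ and the first ratio tends to one outside $J_0$. The larger of the two limits is $\rho(\theta)$. \qed

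\subsection{Proof for Theorem \ref{thm:lower}}\label{pf:lower}
We hide clusters in a group of about $\log n$ binary covariates. Clustering makes the cell counts of the group overdispersed, and a random marginal law masks the overdispersion. Interactions are included as covariates so that the logit remains correctly specified.

Put $b=n^{-1/3}$ and $K=\lfloor c_3\ell\rfloor$, where $c_3\in(0,1)$ is so small that $2^K\le\min(n^{1/10},n^{c_2/2})$. For part (1), put $m_0=m$ and split $A$ into $\lceil m/K\rceil$ groups of nearly equal size. Every group $J$ then satisfies
\begin{equation}\label{eq:size}
|J|\le K,\qquad\log|J|=\{\min(\theta,1)+o(1)\}\log\ell .
\end{equation}
For part (2), use a single group of $m_0=K$ effects. In both cases $m_0=n^{o(1)}$.

\medskip\noindent\textbf{Step 1: A family of logits.}
For each group $J$ and each cell $u\in\{\pm1\}^J$, take a number $\tau^J_u\in[1-b,1+b]$. Let $U\in\{\pm1\}^{m_0}$ have independent groups, with $\Pr(U_J=u)$ proportional to $\tau_u^J$. Let $Y$ be an independent fair Bernoulli variable, and put $x=(2Y-1)U$.

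The covariates are all monomials of odd degree in the coordinates of $x$ within a group. The monomial $x_j$ is placed at the target index $j$. There are at most $m_02^K\le\min(s,p)$ monomials. The remaining covariates, called fillers, are fair signs independent of everything else.

By Bayes' rule, the log odds of $Y=1$ given $X$ equal
\[
\sum_J\big(\log\tau^J_{x_J}-\log\tau^J_{-x_J}\big).
\]
Each summand is an odd function of $x_J$, and so is a linear combination of the monomials. The logit is therefore correctly specified, with $|X^\top\beta|\lesssim m_0b$.

The covariates are orthonormal when $x$ is uniform, and the density of $x$ with respect to the uniform law is $1+O(m_0b)$. Hence $\|\beta\|\lesssim m_0b$, and both $\E XX^\top$ and $4\Sigma$ are within $O(m_0b)$ of the identity in operator norm.

For $j$ in a group, it follows that $\|\mu^j-e_j\|\lesssim m_0b$. Also $\mu^j$ vanishes on the fillers, so $|X^\top\mu^j-x_j|\lesssim(m_02^K)^{1/2}m_0b$. Thus, uniformly over the sample space,
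\begin{equation}\label{eq:scoreU}
X_i^\top\mu^j=x_{ij}+O(n^{-1/4}),\qquad\psi_{ij}=U_{ij}/2+O(n^{-1/4}).
\end{equation}
For a filler, $\beta_j=0$ and $\mu^j=e_j$. Its scores have variance $1/4+o(1)$ and are uncorrelated with all other scores.

We use two joint laws with this marginal. In the first, the observations are independent. In the second, one group $J$ and a partition of $[n]$ into clusters of sizes $n_g\le d$ are fixed. The vector $U_J$ is drawn once per cluster, while $Y$, the other groups and the fillers are drawn once per observation.

By \eqref{eq:scoreU}, $V$ is within $o(1)$ in operator norm of a diagonal matrix. Its entries are $(4n)^{-1}\sum_gn_g^2\in[1/4,d/4]$ on the clustered group and $1/4$ elsewhere. Assumption \ref{a:cov}(2) follows from \eqref{eq:scoreU}, the bounded density of $x$ and Hoeffding's inequality. So all these laws belong to $\PP_n$.

Finally, let $j\in J$ and $M=2^{|J|}$. The coefficient of $x_j$ is $\beta_j=2M^{-1}\sum_uu_j\log\tau_u^J$, and $\E\Lambda'(X^\top\beta)=1/4+O(m_0^2b^2)$. Since $\sum_uu_j=0$ and $b^2=o(n^{-1/2})$,
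\begin{equation}\label{eq:alpha}
\alpha_j=\frac1{2M}\sum_uu_j\tau_u^J+o(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 2: Mixtures.}
Draw all the $\tau_u^J$ independently and uniformly from $[1-b,1+b]$. Put $n'=n(1+1/\ell)$. For a group with $M$ cells, put $L=n'/M$ and choose $d'\in\{1,d\}$. For each cell $u$, independently create
\[
\Poi\{(1-1/\ell)L\tau^J_u/d'\}\ \text{blocks of $d'$ copies of $u$},\qquad
\Poi(L\tau^J_u/\ell)\ \text{single copies of $u$}.
\]
Arrange all the copies in uniformly random order, and use the first $n$ as $U_{1,J},\dots,U_{n,J}$. If there are fewer than $n$, add independent draws from the marginal law. By Chebyshev's inequality, the probability that this is needed in any group is $o(1)$.

Let $\mathrm Q_0$ be the resulting law when $d'=1$ in every group. Let $\mathrm Q_J$ be the law when $d'=d$ in group $J$ only. Given $\tau$ and the partition of positions into blocks, the labels of the blocks are independent, with probabilities proportional to $\tau_u^J$. So $\mathrm Q_0$ is a mixture of the independent laws of Step 1, and $\mathrm Q_J$ is a mixture of the clustered laws. The fractions of single copies and of discarded copies tend to zero. Hence $n^{-1}\sum_gn_g^2\to d$ in probability under $\mathrm Q_J$.

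\medskip\noindent\textbf{Step 3: What the data reveal.}
For each cell, let $Q_u$ be its total number of copies plus an independent uniform variable on $(-1/2,1/2)$. Put
\[
v=d'(1-1/\ell)+1/\ell,\qquad\xi_u=(Q_u-L\tau_u^J)/\sqrt{vL}.
\]
Apply Lemma \ref{lem:count} to each of the at most $m_02^K$ cells, noting that $L\ge n2^{-K}$. The errors add up to $O(m_02^{3K/2}n^{-1/6})=o(1)$. Up to this error in total variation, the $\xi_u$ are independent standard normals, independent of the $Q_u$, and the law of the $Q_u$ is the same in all the mixtures.

Given the counts and $\tau$, the ordered copies form a uniformly random arrangement. So, outside an event of probability $o(1)$, the data arise from the $Q_u$ through a randomization that depends neither on $\tau$ nor on the mixture. We draw two conclusions, both uniform in $J$.

First, the laws of the data under $\mathrm Q_0$ and $\mathrm Q_J$ are within $o(1)$ in total variation. Second, \eqref{eq:alpha} gives
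\begin{equation}\label{eq:post}
\alpha_j=\frac1{2n'}\sum_uu_jQ_u-\frac12\sqrt{\frac v{n'}}\,G_j+o(n^{-1/2}),\qquad G_j=M^{-1/2}\sum_uu_j\xi_u .
\end{equation}
The vectors $(M^{-1/2}u_j)_u$ are orthonormal. Up to $o(1)$ in total variation, the $G_j$ are therefore independent standard normals, independent of the $Q_u$ and of the data.

\medskip\noindent\textbf{Step 4: Part (1).}
Call an interval \emph{short} if its half-width is at most $(1-\epsilon/2)\rho(\theta)z/(2\sqrt n)$. Under the independent laws $\sigma_j\to1/2$ uniformly, so every interval counted in the theorem is short.

If $\theta<d$, let $J$ be any group and work under $\mathrm Q_J$, where $v\to d$ on $J$. If $\theta\ge d$, let $J=A$ and work under $\mathrm Q_0$, where $v=1$. In both cases $\rho(\theta)^2z^2/v\sim2\log|J|$; in the first this uses \eqref{eq:size}.

Condition on the $Q_u$, the data and any randomization in the procedure. By \eqref{eq:post}, a short interval covers $\alpha_j$, $j\in J$, only if $G_j$ falls in a given interval of half-width $(1-\epsilon/2+o(1))\sqrt{2\log|J|}$. A standard normal misses such an interval with probability at least $|J|^{-1+\epsilon/2}$. Thus, for fixed $\gamma>0$, the probability that at least $\gamma|J|$ intervals in $J$ are short and all of them cover is at most
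\[
\exp(-\gamma|J|^{\epsilon/2})+o(1)=o(1).
\]

Simultaneous coverage under the mixture is at least $1-a-o(1)$. So the probability that at least $\gamma|J|$ intervals in $J$ are short is at most $a+o(1)$. By Step 3 this bound also holds under $\mathrm Q_0$. Averaging over the groups when $\theta<d$, we find in both cases that the expected fraction of short intervals under $\mathrm Q_0$ is at most $a+\gamma+o(1)$. As $\gamma$ is arbitrary, it is at most $a+o(1)$. Some component of the mixture $\mathrm Q_0$ satisfies the same bound.

\medskip\noindent\textbf{Step 5: Part (2).}
On the single group $J$, we have $\sigma_j^2\to1/4$ under $\mathrm Q_0$ and $\sigma_j^2\to d/4$ in probability under $\mathrm Q_J$, uniformly in $j$. Let $\mathcal E$ be the event that at least $K/2$ of the estimates in $J$ exceed $(d+1)/8$. By Step 3, $\mathrm Q_0(\mathcal E)+\mathrm Q_J(\mathcal E^c)\ge1-o(1)$. Under one of the two mixtures, therefore, at least $K/2$ errors are at least $(d-1)/8-o(1)$, with probability at least $1/2-o(1)$. The same holds for some component of that mixture. \qed

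\section{Proofs for Results in Section \ref{sec:nuisance}}\label{pf:nuis}

\begin{proof}[Proof for Theorem \ref{thm:nuis}]
Write $\varepsilon_i=Y_i-\Lambda(X_i^\top\beta)$ and $R_j(b)=\bar\Sigma(b)\mu^j-\nabla\bar\alpha_j(b)$. By the definition of $\mu^j$, $\E R_j(\beta)=0$.

Sub-Gaussian tails, Lemma \ref{lem:bern} and union bounds give the following two facts with high probability. First, $\|X_i\|_\infty+|X_i^\top\mu^j|\lesssim\sqrt\ell$ for all $i\in I$ and $j\in A$. Second, all entries of
\[
\En[X\varepsilon],\quad\bar\Sigma(\beta)-\Sigma,\quad\En[XX^\top]-\E XX^\top,\quad R_j(\beta),\quad\En\psi_{ij}
\]
are $O(\sqrt{\ell/N})=o(\lambda)$. We work on this event. For every $v\in\R^p$,
\begin{equation}\label{eq:upper}
\En(X^\top v)^2\lesssim\|v\|^2+\sqrt{\ell/N}\,\|v\|_1^2 .
\end{equation}
If $\|b-\beta\|_1\le1/\ell$, then $\max_i|X_i^\top(b-\beta)|=o(1)$. Since $|(\log\Lambda')'|\le1$, for such $b$ and for $\|v\|_1\le1/\ell$,
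\begin{equation}\label{eq:lowerRE}
v^\top\bar\Sigma(b)v\ge\tfrac12v^\top\bar\Sigma(\beta)v\ge c\|v\|^2-o(\lambda)\|v\|_1 .
\end{equation}

\medskip\noindent\textbf{Step 1: The logit lasso.}
By Taylor's theorem and \eqref{eq:lowerRE}, the logit loss satisfies the condition of Lemma \ref{lem:lasso} at $\beta$, with $r=\lambda\sqrt s$. Here $r^2/\lambda=s\lambda\lessapprox n^{-\eta}$. With $\delta=\hat\beta-\beta$, the lemma and \eqref{eq:upper} give
\[
\|\delta\|^2+\En(X^\top\delta)^2\lesssim s\lambda^2,\qquad\|\delta\|_1\lesssim s\lambda .
\]

\medskip\noindent\textbf{Step 2: The second lasso.}
The quadratic part of the second objective has gradient $R_j(\hat\beta)$ at $\mu^j$. The functions $\Lambda'$ and $\Lambda''$ are bounded and Lipschitz. By Cauchy--Schwarz, Step 1 and \eqref{eq:upper},
\begin{align*}
|v^\top\{R_j(\hat\beta)-R_j(\beta)\}|&\lesssim\lambda\sqrt{s\ell}\,\big[\{\En(X^\top v)^2\}^{1/2}+|v_j|\big]\\
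&\lesssim\lambda\sqrt{s\ell}\,\|v\|+o(\lambda)\|v\|_1,
\end{align*}
because $\sqrt{s\ell}\,(\ell/N)^{1/4}\to0$. Together with \eqref{eq:lowerRE} at $b=\hat\beta$, this verifies the condition of Lemma \ref{lem:lasso} with $r=C\lambda\sqrt{s\ell}$. For $v^j=\hat\mu^j-\mu^j$ we obtain, uniformly in $j$,
\[
\|v^j\|^2+\En(X^\top v^j)^2\lesssim s\ell\lambda^2,\qquad\|v^j\|_1\lesssim s\ell\lambda .
\]

\medskip\noindent\textbf{Step 3: The expansion.}
By the definitions,
\begin{align*}
\hat\alpha_j-\alpha_j-\En\psi_{ij}
={}&\bar\alpha_j(\hat\beta)-\bar\alpha_j(\beta)-\En[X^\top\mu^j\{\Lambda(X^\top\hat\beta)-\Lambda(X^\top\beta)\}]\\
&+\En[X^\top v^j\{Y-\Lambda(X^\top\hat\beta)\}].
\end{align*}
A second-order Taylor expansion shows that the first line on the right equals
\[
-\delta^\top R_j(\beta)+O\big(\sqrt\ell\,\{\|\delta\|^2+\En(X^\top\delta)^2\}\big).
\]
The optimality condition for $\hat\beta$ bounds the second line by $\lambda\|v^j\|_1$ in absolute value. Both are $\lessapprox s/N$, which proves the first claim and gives $|\hat\alpha_j-\alpha_j|\lessapprox N^{-1/2}$. Finally,
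\[
|\hat\psi_{ij}-\psi_{ij}|\lesssim|\delta_j|+\sqrt\ell\,|X_i^\top\delta|+|X_i^\top v^j|+|\hat\alpha_j-\alpha_j| .
\]
Squaring and averaging proves the second claim.
\end{proof}

\section{Technical Lemmas}

The first lemma uses the coloring argument of \cite{Janson}.

\begin{lemma}\label{lem:bern}
Let $T_1,\dots,T_N$ be centered, with a dependency graph of degree below the integer $\Delta$. Suppose that $\E e^{tT_i}\le e^{vt^2}$ for $|t|\le t_0$. Then, for $x>0$,
\[
\Pr\Big(\Big|\sum_iT_i\Big|>2\sqrt{\Delta Nvx}+\Delta x/t_0\Big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Color the graph properly with $\Delta$ colors. The variables of one color are mutually independent. H\"older's inequality over the colors gives $\E\exp(t\sum_iT_i)\le\exp(\Delta Nvt^2)$ for $|t|\le t_0/\Delta$. Apply Markov's inequality with $|t|=\min\{\sqrt{x/(\Delta Nv)},\,t_0/\Delta\}$.
\end{proof}

\begin{lemma}\label{lem:lasso}
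Let $\mathcal L$ be convex on $\R^p$, and let the absolute entries of $\vartheta$ other than the $s$ largest sum to at most $s\lambda$. Suppose that $r\ge\lambda\sqrt s$, that $r^2/\lambda=o(1/\ell)$, and that
\[
\mathcal L(\vartheta+v)-\mathcal L(\vartheta)\ge c\|v\|^2-\tfrac\lambda2\|v\|_1-r\|v\|\qquad\text{whenever }\|v\|_1\le1/\ell .
\]
Then $\mathcal L+\lambda\|\cdot\|_1$ has a minimizer, and every minimizer $\vartheta+v$ satisfies $\|v\|\lesssim r$ and $\|v\|_1\lesssim r^2/\lambda$.
\end{lemma}

\begin{proof}
We have $\|\vartheta+v\|_1-\|\vartheta\|_1\ge\|v\|_1-2\sqrt s\|v\|-2s\lambda$. For $\|v\|_1\le1/\ell$, the objective at $\vartheta+v$ therefore exceeds its value at $\vartheta$ by at least
\[
\tfrac c2\|v\|^2+\tfrac\lambda2\|v\|_1-Cr^2 .
\]
This is positive when $\|v\|_1=1/\ell$. By convexity, minimizers exist and lie inside that ball. At a minimizer the displayed quantity is at most zero.
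\end{proof}

\begin{lemma}\label{lem:max}
Take any sequence of laws in $\PP_n$ and nonrandom sets $J\subset A$ and $F\subset[n]$, with $|J|\to\infty$ and $n-|F|\lesssim n\ell^{-3}$. Put $Z_j=\sigma_j^{-1}n^{-1/2}\sum_{i\in F}\psi_{ij}$. With $\Gamma$ as in \eqref{eq:gumbel}, for every $x$,
\[
\Pr\Big(\max_{j\in J}Z_j^2-2\log|J|+\log\log|J|\le x\Big)\to\Gamma(x).
\]
\end{lemma}

\begin{proof}
Let $Z^*$ be an independent centered Gaussian vector with the covariance of $Z=(Z_j)_{j\in J}$. In every unit direction, $n^{-1/2}\sum_{i\notin F}\psi_i$ has variance $O(\ell^{-3})$. So the covariance of $Z$ has eigenvalues in $[c,C]$ and diagonal entries $1+O(\ell^{-3/2})$.

Lemma 6 of \cite{CLX} gives the stated limit for centered Gaussian vectors with unit variances under two conditions: the off-diagonal correlations are bounded away from $\pm1$, and the row sums of squared correlations are bounded. The eigenvalue bounds imply both. Since $\log|J|\lesssim\ell$, rescaling to unit variances changes the squared maximum by $o_\Pr(1)$. Hence the limit holds for $Z^*$.

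We compare $Z$ with $Z^*$ by the usual Slepian--Stein interpolation. Write $Z=\sum_{i\in F}\xi_i$, and let $N_i$ consist of $i$ and its neighbors in $F$. Put $Z_t=\sqrt tZ+\sqrt{1-t}Z^*$, and let $Z_t^T$ be $Z_t$ with the terms indexed by $T$ removed. Let $\varphi$ have bounded derivatives up to order three, and let $M_3$ bound the sum of the absolute values of its third partial derivatives. Gaussian integration by parts gives
\[
2\frac{\mathrm d}{\mathrm dt}\E\varphi(Z_t)=\sum_{i\in F}\Big\{t^{-1/2}\E[\xi_i^\top\nabla\varphi(Z_t)]-\sum_{l\in N_i}\big\langle\E\xi_i\xi_l^\top,\E\nabla^2\varphi(Z_t)\big\rangle\Big\}.
\]

Expand $\nabla\varphi(Z_t)$ around $Z_t^{N_i}$. The constant term contributes zero, by independence. The linear term contributes $\sum_{l\in N_i}\E[\xi_i^\top\nabla^2\varphi(Z_t^{N_i})\xi_l]$. In each summand replace $Z_t^{N_i}$ by $Z_t^{N_i\cup N_l}$, which is independent of $(\xi_i,\xi_l)$. Factor the expectation, and then replace $Z_t^{N_i\cup N_l}$ by $Z_t$. The result cancels the second term in the braces.

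By H\"older's inequality and \eqref{eq:subg}, the Taylor remainder and each replacement cost at most $CM_3\max_i\E\|\xi_i\|_\infty^3\lesssim M_3(\ell/n)^{3/2}$. Therefore
\[
|\E\varphi(Z)-\E\varphi(Z^*)|\lesssim M_3\ell^{3/2}n^{-1/2}.
\]
Take $\varphi(y)$ to be a smooth step function of width $\ell^{-2}$ applied to $\ell^{-3}\log\sum_{j\in J}2\cosh(\ell^3y_j)$. The latter is within $C\ell^{-2}$ of $\|y\|_\infty$. Differentiation gives $M_3\lesssim\ell^8$, as in \citet[Appendix A]{CCK}. Thus $\Pr(\|Z\|_\infty\le x)$ lies between the two values $\Pr(\|Z^*\|_\infty\le x\pm C\ell^{-2})$, up to $o(1)$ uniformly in $x$. A shift of order $\ell^{-2}$ does not affect the limit.
\end{proof}

\begin{lemma}\label{lem:count}
Let $L\ge\ell$, $b\in(0,1/2)$ and $d'\in\{1,d\}$, and put $v=d'(1-1/\ell)+1/\ell$. Let $\tau$ be uniform on $[1-b,1+b]$. Given $\tau$, let
\[
Q=d'\Poi\{(1-1/\ell)L\tau/d'\}+\Poi(L\tau/\ell)+\operatorname{Unif}(-\tfrac12,\tfrac12),
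\]
with independent summands, and put $\xi=(Q-L\tau)/\sqrt{vL}$. The total variation distance between the law of $(Q,\xi)$ and the product of the law of $L\tau$ with $N(0,1)$ is at most
\[
C\big\{(\ell/L)^{1/2}+b+(Lb^2)^{-1/2}\big\}.
\]
\end{lemma}

\begin{proof}
We use a standard consequence of Stirling's formula: the sum of a $\Poi(x)$ variable and an independent $\operatorname{Unif}(-\frac12,\frac12)$ variable is within $C/\sqrt x$ of $N(x,x)$ in total variation \citep[see][]{Ouimet}.

Condition on $\tau$ and make four changes to $Q$.
\begin{enumerate}
\item Replace the last two summands by an $N(L\tau/\ell,L\tau/\ell)$ variable. This costs $C(\ell/L)^{1/2}$.
\item Add $d'$ times a new uniform variable. This shifts the normal summand by at most $d$, and again costs $C(\ell/L)^{1/2}$.
\item Replace the first Poisson variable plus the new uniform variable by a normal variable. This costs $CL^{-1/2}$, and the sum now has the law $N(L\tau,vL\tau)$.
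\item Change the variance to $vL$. This costs $Cb$.
\end{enumerate}
After these changes, $Q=L\tau+\sqrt{vL}\,\xi$, with $\xi$ standard normal and independent of $\tau$. Given $\xi$, this is a uniform variable on an interval of length $2Lb$, shifted by $\sqrt{vL}\,\xi$. Removing the shift costs at most $\sqrt{vL}\,\E|\xi|/(2Lb)$.
\end{proof}

\end{document}
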